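\documentclass[11pt]{article}
\usepackage{natbib,amssymb,amsmath,amsthm,fullpage}

\newcommand{\E}{\mathrm{E}}
\newcommand{\bs}[1]{{\boldsymbol #1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\err}{\mathrm{err}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{The exact asymptotic cost of adaptation for multigroup\\ confidence regions with constant coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confidence intervals for the means of $p$ normal populations can borrow strength across groups while keeping the nominal coverage for each group. Yu and Hoff showed that, if the means are drawn from a normal distribution, such intervals can asymptotically match the expected width of an oracle who knows that distribution.

We drop the normal model for the means and determine the price of not knowing their distribution. Over distributions on a bounded interval, the minimax excess of the expected size over that of the oracle is
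\[
(1+o(1))\,\frac{\sqrt{\log p\,\log\log p}}{2\pi p}
\]
standard errors. The constant depends neither on the confidence level nor on the length of the interval. It is attained by one explicit procedure, which knows neither the interval nor the within-group variance. This procedure has exact coverage for every group at every parameter value, and it is asymptotically optimal under every distribution of the means, bounded or not. The lower bound applies to all procedures with at least the nominal coverage, and it holds in every total variation neighborhood of every bounded distribution.
\end{abstract}

\section{Introduction}

In the balanced one-way layout we observe independent samples $Y_{1,j},\ldots,Y_{n,j}\sim$ i.i.d.\ $N(\theta_j,\sigma^2)$ from groups $j=1,\ldots,p$, where $n\ge2$ and $\sigma$ is unknown. Write $X_j$ for the sample mean of group $j$ and $s=\sigma/\sqrt n$ for its standard error. A multigroup confidence procedure $\bs C=(C^1,\ldots,C^p)$ assigns to each group a region that may depend on all of the data. For a fixed $\alpha\in(0,1)$, we call it \emph{exact} if
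\begin{equation}
\Pr(\theta_j\in C^j\mid\bs\theta,\sigma)=1-\alpha\quad\text{for all }j,\ \bs\theta\in\mathbb R^p\text{ and }\sigma>0,
\label{eq:exact}
\end{equation}
and \emph{valid} if these probabilities are at least $1-\alpha$. When $\theta_1,\ldots,\theta_p\sim$ i.i.d.\ $G$, its risk is the average expected Lebesgue measure $p^{-1}\sum_j\E|C^j|$. An oracle who knows $G$ and $\sigma$ minimizes this risk, subject to the coverage requirement, by the method of \citet{pratt61,pratt63}. Denote the minimum by $R^*(G,\sigma)$. The \emph{regret} of $\bs C$, in units of the standard error, is
\[
\Reg(\bs C;G,\sigma)=\frac1s\Big(\frac1p\sum_{j=1}^p\E|C^j|-R^*(G,\sigma)\Big).
\]

\citet{yuhoff} called Pratt's regions ``frequentist, assisted by Bayes'' (FAB). Their main result (Proposition 3.1 of the 2016 preprint and the construction following it) gives an exact procedure whose regret tends to zero when $G$ is normal. The method was carried over to regression by \citet{hoffyu} and to small area estimation by \citet{burris}. The work closest to ours is that of \citet{woody}, who estimate $G$ nonparametrically by predictive recursion and also allow for selection. Under regularity conditions they prove that, for each hypothesized value of the mean, the estimated test is asymptotically as good as the oracle's. No rate is given. \citet{cortinovis} describe the oracle region for a general known prior.

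For point estimation under squared error loss, the minimax regret over bounded $G$ is known to have order $(\log p/\log\log p)^2/p$ \citep{pw,chenwu}. Another line of work asks only for coverage on average over $G$ \citep{akp,kimsen,xie}, which leads to a different oracle and does not give (\ref{eq:exact}). To our knowledge, the exact order of the minimax regret under (\ref{eq:exact}) has not been determined.

We find both the order and the constant. Let $\mathcal G_M$ be the set of distributions on $[-Ms,Ms]$, and put
\[
\Delta_p=\frac{\sqrt{\log p\,\log\log p}}{2\pi p}.
\]
We show that for every $\alpha$, $\sigma$ and $M>0$,
\begin{equation}
\inf_{\bs C}\ \sup_{G\in\mathcal G_M}\Reg(\bs C;G,\sigma)=(1+o(1))\,\Delta_p\qquad\text{as }p\to\infty,
\label{eq:main}
\end{equation}
whether the infimum is over exact or over valid procedures. The procedure attaining (\ref{eq:main}) uses neither $M$ nor $\sigma$. Its regret also tends to zero for every $G$ on $\mathbb R$, so the optimality conclusion of Yu and Hoff holds with no assumption on $G$.

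Section 2 reduces the regret to a family of pairwise comparisons of the marginal density of the sample means. Section 3 defines the procedure, states the two halves of (\ref{eq:main}), and gives a version that always returns intervals. Section 4 discusses the scope of the results. All proofs are in the appendix.

\section{FAB regions for a general distribution of means}

In this section $s=1$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, $z=\Phi^{-1}(1-\alpha/2)$, and $f=\phi*G$ the marginal density of $X_j$.

We first index the intervals of standard normal probability $1-\alpha$. For $b\ge z$, define $a=a(b)$ by $\Phi(b)-\Phi(a)=1-\alpha$, and set
\[
r=r(b)=\frac{\phi(b)}{\phi(a)},\qquad d=d(b)=b-a,\qquad v(b)=\phi(a)-\phi(b).
\]
Then $a$ is bounded, $|a|\le b$, and $a'=r\in(0,1]$. So $d$ is nondecreasing, $d\ge2z$ and $d=b+O(1)$. Also $v'(b)=d\,\phi(b)$, so $v$ increases from $0$ to a finite limit $v_\infty$. Put $I_{v(b)}=(a,b)$ and $I_{-v(b)}=(-b,-a)$, allowing $b=\infty$. Both endpoints of $I_v$ increase with $v\in[-v_\infty,v_\infty]$. Yu and Hoff index the same intervals by the fraction $w$ of the error probability spent in the left tail. The advantage of $v$ is the convexity in Lemma \ref{lem:vote} below.

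The test that accepts $\theta_j=t$ when $X_j-t\in I_v$ has level $\alpha$, and its marginal acceptance probability is
\[
H(t,v)=\int_{I_v}f(t+x)\,dx .
\]
The likelihood ratio $\Lambda_t(x)=f(t+x)/\phi(x)$ is a mixture of exponentials in $x$, so it is strictly convex unless $G$ is the point mass at $t$ \citep[compare][]{cortinovis}. Apart from that one value of $t$, there is therefore a $c_t>0$ for which $\{\Lambda_t<c_t\}$ is one of the intervals $I_v$. By the Neyman--Pearson lemma this interval minimizes $H(t,\cdot)$. Inverting these tests gives Pratt's region, whose risk is
\[
R^*(G,\sigma)=\int\min_vH(t,v)\,dt .
\]
The following form of Pratt's argument shows that no valid multigroup procedure does better, and keeps track of the remainder.

\begin{lemma}\label{lem:oracle}
Let $\bs C$ be valid at the given $\sigma$. Let $\mathcal Z$ consist of the means $X_i$ with $i\ne j$, all within-group residuals, and any auxiliary randomization. Let $\chi(t,y)$, a function of $\mathcal Z$, indicate that $t\in C^j$ when $X_j=y$. Then
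\[
\E|C^j|-R^*(G,\sigma)\ge\iint\E\big|\chi(t,t+x)-1(\Lambda_t(x)<c_t)\big|\ \big|f(t+x)-c_t\phi(x)\big|\,dx\,dt .
\]
\end{lemma}

\subsection{Choosing the acceptance region by voting}

The derivative of $H(t,\pm v(b))$ with respect to $b$ is
\[
D_\pm(t,b)=f(t\pm b)-r\,f(t\pm a).
\]
Moving the acceptance region further to the right is thus worthwhile when $D_+<0$, and further to the left when $D_-<0$. Guesses at these signs, which we call votes, need not be consistent with each other. They can nevertheless be combined so that only the wrong votes are paid for.

\begin{lemma}\label{lem:vote}
The function $H(t,\cdot)$ is convex. Let $V_+,V_-:[z,\infty)\to\{0,1\}$ be measurable, and let $\hat v=\int_z^\infty(V_+(b)-V_-(b))\,v'(b)\,db$. Then
\[
H(t,\hat v)-\min_vH(t,v)\le\sum_\pm\int_z^\infty|D_\pm(t,b)|\ 1\big\{V_\pm(b)\ne1(D_\pm(t,b)<0)\big\}\,db .
\]
\end{lemma}

The definition of $\hat v$ is a monotone rearrangement, a device used for quantile curves by \citet{cfg}. The right-hand side has the form of the excess risk of a plug-in classifier \citep{at}.

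\subsection{Unknown variance}

Split the groups into two fixed sets of sizes $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$, and pool the sample variances within each. Dividing by $n$ gives two unbiased estimates $S^2$ and $\hat s^2$ of $s^2$, independent of each other and of all the $X_i$. Let $q\ge\lfloor p/2\rfloor$ be the degrees of freedom of $S^2$, and $F_q$ the $t_q$ distribution function. As observed by Yu and Hoff, the region
\begin{equation}
C^j=\Big\{t:\ \Phi^{-1}\big(F_q((X_j-t)/S)\big)\in I_{v_j(t)}\Big\}
\label{eq:region}
\end{equation}
has exact coverage whenever the function $v_j(\cdot)$ is independent of $(X_j,S)$ given the parameters. Indeed, at $t=\theta_j$ the statistic in (\ref{eq:region}) is standard normal. The statistic decreases in $t$, so the region is an interval if $v_j$ is nondecreasing.

From now on $L=\log p$ and $B=2\sqrt L$. The next lemma bounds the effect of using $S$ in place of $s$.

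\begin{lemma}\label{lem:t}
Let $X\sim N(\mu,1)$ be independent of $S$. There is a constant $A$ such that for large $p$, all $\mu$ and all $|x|\le B$,
\[
\big|\Pr\{\Phi^{-1}(F_q(X/S))<x\}-\Phi(x-\mu)\big|\le A\,p^{-1}(1+|x|)^3e^{-|x-\mu|}.
\]
\end{lemma}

\section{Empirical FAB regions for multigroup data}

\subsection{An asymptotically minimax procedure}

The votes will come from an estimate of the marginal density whose variance is asymptotically as small as possible, even where the density is small. Let $h_0,h_1,\ldots$ be the Hermite polynomials, orthonormal with respect to $\phi$. For an integer $N$, let
\[
K(y,x)=\sum_{i<N}h_i(y)h_i(x),\qquad\kappa(y)=\phi(y)K(y,y).
\]
The kernel $K(y,\cdot)$ decays too slowly away from $y$ for our purposes, because $f/\phi$ can grow exponentially. We damp it with a fast decreasing polynomial, a standard tool in the theory of orthogonal polynomials \citep{it,mnt}.

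Put $\gamma=L^{1/10}$, $T=L^{3/5}$ and $x_i=2^iL^{-1/5}$. Let $l_i$ be the least odd integer not below $eT/x_i$, and define
\[
Q(x)=\prod_{i\ge0:\ x_i\le T}\left(\frac{\sin(l_i\arcsin(x/T))}{l_i\,x/T}\right)^{\lceil\gamma x_i\rceil},
\qquad P_y(x)=K(y,x)\,Q(x-y).
\]
Because $l_i$ is odd, each ratio is a polynomial of degree $l_i-1$ that equals one at $x=0$.

\begin{lemma}\label{lem:kernel}
We have $\deg Q=O(L^{4/5})$, and $|Q|\le1$ on $[-T,T]$. If $N$ is of exact order $L/\log L$, then the following hold uniformly in $|y|\le2B$ as $p\to\infty$.
\begin{enumerate}
\item[(a)] $\int P_y\,g\,\phi=g(y)$ for every polynomial $g$ of degree less than $N-\deg Q$.
\item[(b)] $\int P_y(x)^2\exp\{\gamma|x-y|+(x-y)^2/L^2\}\,\phi(x)\,dx\le(1+o(1))K(y,y)$.
\item[(c)] $K(y,y)\le\exp\{o(L/\sqrt{\log L})\}$ and $\kappa(y)=O(\sqrt N)$.
\item[(d)] $\kappa(y)=(1+o(1))\sqrt N/\pi$, uniformly on any range $|y|=o(\sqrt N)$.
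\end{enumerate}
\end{lemma}

Take
\begin{equation}
N=\big\lceil(1+(\log L)^{-1/2})\,L/\log L\big\rceil .
\label{eq:N}
\end{equation}
The region $\hat C^j$ for group $j$ is built in three steps. (For the finitely many $p$ with $L<3$ or $B\le z$, use the standard $t$-interval.)
\begin{enumerate}
\item \emph{Estimate the density} of $X_i/\hat s$ from the other groups by
\[
\hat f(y)=\frac{\phi(y)}{p-1}\sum_{i\ne j}P_y(X_i/\hat s).
\]
\item \emph{Vote.} For $|t|\le B\hat s$ and $z\le b\le B$, let
\[
V_\pm(t,b)=1\big\{\hat f(t/\hat s\pm b)<r\,\hat f(t/\hat s\pm a)\big\},
\]
and let $V_\pm(t,b)=0$ otherwise. Put $\hat v(t)=\int_z^B(V_+(t,b)-V_-(t,b))\,v'(b)\,db$.
\item \emph{Override gross errors.} Let $\hat H(t,v)$ be the fraction of the indices $i\ne j$ with $(X_i-t)/\hat s\in I_v$. Let $\mathcal V=\{\pm v(b):b\in[z,B],\ p(b-z)\in\mathbb Z\}$. If $|t|\le B\hat s$ and
\[
\hat H(t,\hat v(t))>\min_{v\in\mathcal V}\hat H(t,v)+p^{-1/4},
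\]
let $v_j(t)$ be the smallest minimizer on the right. Otherwise let $v_j(t)=\hat v(t)$. Define $\hat C^j$ by (\ref{eq:region}).
\end{enumerate}
The third step is a plug-in rule of the kind used by \citet{woody}. It is needed only when $G$ has unbounded support.

\begin{theorem}\label{thm:upper}
The procedure $\hat{\bs C}$ has the following properties.
\begin{enumerate}
\item It is exact for every $p$.
\item For every distribution $G$ on $\mathbb R$ and every $\sigma$, $\Reg(\hat{\bs C};G,\sigma)\to0$ as $p\to\infty$.
\item For every $M>0$,
\[
\sup_{\sigma>0}\ \sup_{G\in\mathcal G_M}\Reg(\hat{\bs C};G,\sigma)\le(1+o(1))\,\Delta_p .
\]
\end{enumerate}
\end{theorem}

Here is an informal account of the constant. About $N\approx L/\log L$ moments of a bounded $G$ can be learned from $p$ observations. This leaves a variance of about $f(y)\sqrt N/(\pi p)$ in estimating $f(y)$. For a large $b$, the function $D_+(\cdot,b)$ crosses zero once, with slope about $-b\,f(t+b)$. Wrong votes near the crossing cost the variance divided by twice the absolute slope, which is $\sqrt N/(2\pi pb)$. Both $G$ and $\alpha$ have dropped out of this expression. Integrating up to $b\approx\sqrt N$ and adding the left side gives $\sqrt N\log N/(2\pi p)\approx\Delta_p$.

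\subsection{A matching lower bound}

The constant cannot be improved by knowing $\sigma$, by allowing conservative coverage, or by knowing $G$ to within a small total variation distance.

\begin{theorem}\label{thm:lower}
Fix $\sigma$, $M>0$, $\eta>0$ and $G^\circ\in\mathcal G_M$. Let $\mathcal U$ be the set of $G\in\mathcal G_M$ within total variation distance $\eta$ of $G^\circ$. Then
\[
\inf_{\bs C}\ \sup_{G\in\mathcal U}\Reg(\bs C;G,\sigma)\ge(1-o(1))\,\Delta_p,
\]
where the infimum is over all procedures, possibly randomized, that are valid at this $\sigma$.
\end{theorem}

Theorems \ref{thm:upper} and \ref{thm:lower} together give (\ref{eq:main}). The proof of Theorem \ref{thm:lower} perturbs $G^\circ$ along Hermite directions, as is usual in lower bounds for normal mixtures \citep{kim,pw}. It then applies the van Trees inequality in a different direction for each $b$.

\subsection{Intervals}

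The regions $\hat C^j$ need not be connected. If $M<z$, so that the range of the means is shorter than the standard $z$-interval, the minimax regret can be attained by intervals. From the votes in Step 2, define
\[
\hat t^{\,+}_b=B\hat s-\int V_+(t,b)\,dt,\qquad\hat t^{\,-}_b=-B\hat s+\int V_-(t,b)\,dt .
\]
Let $\bar C^j$ be the region (\ref{eq:region}) with the nondecreasing function
\[
v_j(t)=\int_z^B\big\{1(t>\hat t^{\,+}_b)-1(t<\hat t^{\,-}_b)\big\}\,v'(b)\,db .
\]

\begin{proposition}\label{prop:int}
The procedure $\bar{\bs C}$ is exact, and each $\bar C^j$ is an interval. It satisfies part 3 of Theorem \ref{thm:upper} for every $M<z$.
\end{proposition}

\section{Discussion}

A parametric model for the group means is not needed in order to combine constant coverage with the oracle's expected size. For bounded means, the least possible excess size, summed over all $p$ groups, is asymptotically $(2\pi)^{-1}\sqrt{\log p\log\log p}$ standard errors. In contrast, a FAB interval based on a fixed nondegenerate normal prior has a fixed positive regret per group under every bounded $G$. To see this, note that $H(t,\cdot)$ is strictly monotone when $t$ lies outside the convex hull of the support. Only a one-sided test is optimal there, whereas a normal prior always gives a two-sided one.

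The results have three limitations. First, the $o(1)$ terms in the proofs decay very slowly, so $\Delta_p$ should not be used as a numerical approximation at moderate $p$. Second, for unbounded $G$, including the normal, we prove asymptotic optimality of a region procedure but no sharp rate. Third, we have assumed a common within-group variance, so the heteroscedastic problem raised by Yu and Hoff is not covered.

\appendix
\section*{Appendix: Proofs}

The problem and our procedures are scale equivariant, so we take $s=1$. The symbol $\lesssim$ hides constants that depend only on $\alpha$ and $M$. In the proof of Theorem \ref{thm:lower} they may also depend on the quantities fixed there. We write $\|\cdot\|_k$ for the norm of $L^k(\phi)$, and $p$ is always assumed large.

\begin{proof}[Proof of Lemma \ref{lem:oracle}]
Let $\bar\chi=\E\chi$. Since $\mathcal Z$ is independent of $(\theta_j,X_j)$, we have $\E|C^j|=\iint\bar\chi(t,t+x)f(t+x)\,dx\,dt$. Averaging the coverage requirement at $\theta_j=t$ over the other means gives $\int\bar\chi(t,t+x)\phi(x)\,dx\ge1-\alpha$. Therefore
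\[
\E|C^j|-R^*\ge\iint\big\{\bar\chi(t,t+x)-1(\Lambda_t(x)<c_t)\big\}\big\{f(t+x)-c_t\phi(x)\big\}\,dx\,dt .
\]
The two factors never have opposite signs, and this remains true with $\chi$ in place of $\bar\chi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:vote}]
At $v=\pm v(b)$ we have $\partial_vH=\pm D_\pm/(d\,\phi(b))$. This is the slope of the chord of $\Lambda_t$ over $I_v$. Since $\Lambda_t$ is convex and both endpoints of $I_v$ increase, $\partial_vH$ is nondecreasing.

The set $E=\{v(b):V_+(b)=1\}\cup\{-v(b):V_-(b)=0\}$ has measure $v_\infty+\hat v$. By monotonicity,
\[
H(t,\hat v)-H(t,-v_\infty)=\int_{-v_\infty}^{\hat v}\partial_vH\,dv\le\int_E\partial_vH\,dv .
\]
Subtract $\min_vH(t,v)-H(t,-v_\infty)=\int_{\{\partial_vH<0\}}\partial_vH\,dv$. What remains on the right is the integral of $|\partial_vH|$ over the symmetric difference of $E$ and $\{\partial_vH<0\}$. Now change variables from $v$ to $b$.
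\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:t}]
Let $x'=F_q^{-1}(\Phi(x))$. \citet{wallace} proved that
\[
(1-\tfrac1{2q})\,q\log(1+x'^2/q)\le x^2\le q\log(1+x'^2/q).
\]
Hence $|x'-x|\lesssim(1+|x|)^3/q=o(1)$ for $|x|\le B$. The probability in question is $\E\,\Phi(x'S-\mu)$. Since $\phi(y)+|\phi'(y)|\lesssim e^{-|y|}$, Taylor's theorem gives
\[
|\E\,\Phi(x'S-\mu)-\Phi(x'-\mu)|\lesssim e^{-|x'-\mu|}\Big(|x'|\,|\E S-1|+x'^2\,\E\big[(S-1)^2e^{|x'||S-1|}\big]\Big).
\]
Here $|\E S-1|\lesssim1/q$. The last expectation is also $O(1/q)$, because $\sqrt q(S-1)$ is sub-Gaussian uniformly in $q$. Finally, $|\Phi(x'-\mu)-\Phi(x-\mu)|\lesssim|x'-x|e^{-|x-\mu|}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
The degree of $Q$ is $\lesssim\sum_i(T/x_i)(1+\gamma x_i)\lesssim L^{4/5}$. On $[-T,T]$, the $i$th ratio in $Q$ is at most $\min\{1,T/(l_i|x|)\}$ in absolute value. So $|Q|\le1$ there, and $Q(x)^2\le e^{-2\gamma x_i}\le e^{-\gamma|x|}$ when $x_i\le|x|\le\min(2x_i,T)$. Hence
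\begin{equation}
Q(x)^2e^{\gamma|x|+x^2/L^2}\le e^{\gamma x_0+T^2/L^2}=1+o(1)\qquad(|x|\le T).
\label{eq:Q}
\end{equation}
For $|x|>T$, the extremal property of Chebyshev polynomials gives $|Q(x)|\le(2|x|/T)^{\deg Q}\le\exp(x^2\deg Q/T^2)$, where $\deg Q/T^2\to0$.

Part (a) holds because $K$ reproduces polynomials of degree less than $N$ and $Q(0)=1$.

For (b) and (c) we use Mehler's formula,
\begin{equation}
\sum_{i\ge0}\rho^ih_i(x)^2=(1-\rho^2)^{-1/2}\exp\{\rho x^2/(1+\rho)\},\qquad0<\rho<1 .
\label{eq:mehler}
\end{equation}
Thus $K(x,x)$ is at most $\rho^{-N}$ times the right side. The choices $\rho=1/\log L$ and $\rho=1-1/N$ give the two claims in (c).

By (\ref{eq:Q}), the part of the integral in (b) with $|x-y|\le T$ is at most $(1+o(1))\int K(y,x)^2\phi(x)\,dx=(1+o(1))K(y,y)$. On the rest, $|x|\ge|x-y|/2\ge T/2$. Taking $\rho=1/3$ gives
\[
K(y,x)^2\le K(y,y)K(x,x)\le2\cdot3^Ne^{x^2/4}K(y,y).
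\]
Since $N=o(T^2)$ and $\gamma=o(T)$, the integrand there is at most $K(y,y)e^{-x^2/8}$. Its integral is $o(K(y,y))$, which proves (b).

For (d), let $\psi(y)=h_N(y)e^{-y^2/4}$, which satisfies $\psi''=-(N+\frac12-\frac{y^2}4)\psi$. The Christoffel--Darboux formula gives $K(y,y)=h_N'(y)^2-h_N(y)h_N''(y)$. Therefore
\[
\kappa=\phi(0)\{\psi'^2+(N-y^2/4)\psi^2\},\qquad\kappa'=-\phi(0)\{\psi\psi'+y\psi^2/2\}.
\]
It follows that $|\kappa'|\le2\kappa/\sqrt N$ for $|y|\le\sqrt N$. It remains to note that
\[
\kappa(0)=\phi(0)\sum_{2i<N}\binom{2i}i4^{-i}=(1+o(1))\sqrt N/\pi .\qedhere
\]
\end{proof}

The remaining proofs share some notation. Let $m(y)=\E[\theta_j\mid X_j=y]$, so that $(\log f)'(y)=m(y)-y$ and $m'$ is the posterior variance. For $G\in\mathcal G_M$ we have $|m|\le M$ and $0\le m'\le M^2$. By reflection it will be enough to study $D=D_+$. Write
\[
u_1=f(t+b),\quad u_0=r\,f(t+a),\quad u=u_0+u_1,\quad D=u_1-u_0,\quad\lambda(t,b)=\log(u_1/u_0).
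\]
Since $(\log\Lambda_t)'(x)=m(t+x)-t$,
\begin{equation}
\lambda=d\,(\bar m-t),\qquad-\partial_t\lambda=d-m(t+b)+m(t+a)\in[d-2M,\,d],
\label{eq:lambda}
\end{equation}
where $\bar m$ is the average of $m$ over $[t+a,t+b]$. Put
\[
\varepsilon=\frac{\sqrt N}{\pi p},\qquad b_1=\log L,\qquad b_2=\frac{\sqrt N}{\log L}.
\]
For $N$ of order $L/\log L$ we have
\begin{equation}
\log(b_2/b_1)=(\tfrac12+o(1))\log L,\qquad\log b_1+\log(B/b_2)=O(\log\log L).
\label{eq:logs}
\end{equation}

Let $\mathcal A$ be the event $|\hat s-1|\le p^{-1/3}$. Its complement has probability smaller than any power of $1/p$. For $z\le b\le B$, define
\[
\err(t,b)=\Pr\big\{\mathcal A,\ |t|\le B\hat s,\ V_+(t,b)\ne1(D<0)\big\}.
\]
Call $(t,b)$ a \emph{near tie} if $|\lambda|<p^{-1/8}$. By (\ref{eq:lambda}), near ties have $|t|\le M+1$. The proof of Theorem \ref{thm:upper} rests on the following bounds.

\begin{lemma}\label{lem:err}
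Let $N$ be given by (\ref{eq:N}). Uniformly in $G\in\mathcal G_M$:
\begin{enumerate}
\item[(a)] Away from near ties, $\err\le p^{-3/2+o(1)}$.
\item[(b)] At near ties, $\err\lesssim\min\{1,(\varepsilon u_1)^2/D^4\}$.
\item[(c)] At near ties with $b\in[b_1,b_2]$, $\err\le\omega_p(|D|/\sqrt{\varepsilon u_1})$, where the functions $\omega_p$ are nonincreasing and $\limsup_p\int_0^\infty x\,\omega_p(x)\,dx\le1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on a value of $\hat s$ in $\mathcal A$, and let $|y|\le2B$. The density of $X_i/\hat s$ is $\tilde f(x)=\hat sf(\hat sx)$. The ratio $W=\tilde f/\phi$ has $W(0)$ bounded away from $0$ and $\infty$, and $(\log W)'(x)=\hat s\,m(\hat sx)+(1-\hat s^2)x$. Consequently
\[
\|W\|_2\lesssim1,\qquad W(y)\ge e^{-O(\sqrt L)},\qquad W(x)\le W(y)\,e^{\gamma|x-y|+(x-y)^2/L^2}\quad\text{for all }x.
\]

\emph{Variance and fourth moment.} By Lemma \ref{lem:kernel}(b),
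\begin{equation}
\mathrm{Var}(\hat f(y)\mid\hat s)\le\frac{\phi(y)^2}{p-1}\int P_y^2\,W\phi\le(1+o(1))\frac{\tilde f(y)\kappa(y)}p .
\label{eq:var}
\end{equation}
Gaussian hypercontractivity \citep[Chapter 5]{janson} states that $\|P\|_8\le7^{(\deg P)/2}\|P\|_2$ for every polynomial $P$. Hence $\|P_y\|_8\le p^{o(1)}$, and
\begin{equation}
\E\big[\{\phi(y)P_y(X_i/\hat s)\}^4\mid\hat s\big]\le\phi(y)^4\|P_y\|_8^4\|W\|_2\le p^{o(1)}\tilde f(y)^4 .
\label{eq:four}
\end{equation}

\emph{Bias.} The Hermite coefficients $W_i$ of $W$ satisfy
\[
\sum_iW_i\,\zeta^i/\sqrt{i!}=\int\exp\{\zeta\theta/\hat s+(\hat s^{-2}-1)\zeta^2/2\}\,G(d\theta),\qquad\zeta\in\mathbb C .
\]
Let $N'=N-\deg Q$. For $i\ge N'$, Cauchy's estimate on the circle $|\zeta|=\sqrt{iN'}$ gives $|W_i|\le e^{O(i)}(N')^{-i/2}$. By (\ref{eq:N}), $N'\log N'=L+(1+o(1))L/\sqrt{\log L}$. By (\ref{eq:mehler}), $h_i(y)^2\le2(\log L)^ie^{16L/\log L}$. So the tail $W_>=\sum_{i\ge N'}W_ih_i$ satisfies
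\[
\|W_>\|_2+|W_>(y)|\le p^{-1/2}\exp\{-(\tfrac12+o(1))L/\sqrt{\log L}\}.
\]
By Lemma \ref{lem:kernel}(a), the bias of $\hat f(y)$ is $\phi(y)\{\int P_yW_>\phi-W_>(y)\}$. Both $\|P_y\|_2$ and $1/W(y)$ are at most $\exp\{o(L/\sqrt{\log L})\}$. Therefore
\begin{equation}
\big|\E[\hat f(y)\mid\hat s]-\tilde f(y)\big|\le p^{-1/2}\tilde f(y).
\label{eq:bias}
\end{equation}

\emph{The votes.} Let $|t|\le B\hat s$ and $\hat D=\hat s^{-1}\{\hat f(t/\hat s+b)-r\hat f(t/\hat s+a)\}$. Write $\hat D-D=Z+\Xi$, where $Z=\hat D-\E[\hat D\mid\hat s]$. For $|x|\le b$ we have
\[
f(t+\hat sx)/f(t+x)=\exp\{O(|\hat s-1|(1+b+|t|)^2)\}=1+o(1).
\]
Together with (\ref{eq:bias}) and $\E(\hat s-1)^4\lesssim p^{-2}$, this gives
\begin{equation}
\E[\Xi^4;\ \mathcal A,\ |t|\le B\hat s]\lesssim p^{-2}(1+b+|t|)^8u^4 .
\label{eq:Xi}
\end{equation}
A wrong vote requires $\hat D-D\ge|D|$ if $D<0$, and $\hat D-D\le-|D|$ if $D\ge0$.

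By (\ref{eq:four}), $\E[Z^4\mid\hat s]\le p^{-2+o(1)}u^4$. Away from near ties, $|D|=u\tanh(|\lambda|/2)\gtrsim u\,p^{-1/8}$. So (a) follows from Markov's inequality.

At a near tie, $u_0=(1+o(1))u_1$, and $(1+b)^4u_1\lesssim1$ because $|t|\le M+1$. So (\ref{eq:Xi}) is $O(p^{-2}u_1^2)=o((\varepsilon u_1)^2)$. Given $\hat s$, the variable $Z$ is a sum of $p-1$ i.i.d.\ centered terms. Their fourth moments add up to at most $p^{-3+o(1)}u_1^4=o((\varepsilon u_1)^2)$. By (\ref{eq:var}),
\[
\mathrm{Var}(Z\mid\hat s)\le(1+o(1))\frac{u_1}p\Big(\sqrt{\kappa(t/\hat s+b)}+\sqrt{r\,\kappa(t/\hat s+a)}\Big)^2 .
\]
By Lemma \ref{lem:kernel}(c) this is $O(\varepsilon u_1)$. Hence $\E[(\hat D-D)^4;\mathcal A]\lesssim(\varepsilon u_1)^2$, which gives (b).

If also $b\in[b_1,b_2]$, then $r=o(1)$, and Lemma \ref{lem:kernel}(d) bounds the variance by $(1+o(1))\varepsilon u_1$. Let $\omega_p(x)$ be the supremum of $\Pr\{\mathcal A,\ \pm(\hat D-D)\ge x\sqrt{\varepsilon u_1}\}$ over both signs, all $G\in\mathcal G_M$ and all such near ties. Any sequence of choices of $(G,t,b,\hat s)$ with $p\to\infty$ has a subsequence along which the variance of $Z/\sqrt{\varepsilon u_1}$ converges to a limit in $[0,1]$. Along it, this variable converges in law to a centered normal with that variance. This follows from Lyapunov's theorem, or from Chebyshev's inequality if the limit is zero. Since $\Xi$ is negligible, $\limsup_p\omega_p(x)\le1-\Phi(x)$ for each $x>0$. Also $\omega_p(x)\lesssim\min(1,x^{-4})$. Part (c) now follows from dominated convergence and $\int_0^\infty x(1-\Phi(x))\,dx=1/4$.
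\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Part 1.} The function $v_j$ depends only on $\hat s$ and on $X_i$ for $i\ne j$. Given the parameters, it is therefore independent of $(X_j,S)$.

\emph{A decomposition.} We always have $I_{v_j(t)}\subset[-B,B]$. By Fubini's theorem and Lemma \ref{lem:t},
\begin{equation}
\E|\hat C^j|-R^*=\E\int\big\{H(t,v_j(t))-\min_vH(t,v)\big\}\,dt+O(\Gamma/p),
\label{eq:dec}
\end{equation}
where
\[
\Gamma=\E\int\sum_x(1+|x|)^3e^{-|x+t-\theta_j|}\,dt
\]
and the sum is over the two endpoints $x$ of $I_{v_j(t)}$. The integral in (\ref{eq:dec}) is always at most $2B$, and the integral in $\Gamma$ is always $O(B^4)$.

Let $\mathcal A'$ be the event that $\mathcal A$ holds and that the empirical distribution function of $(X_i)_{i\ne j}$ is uniformly within $p^{-1/3}$ of its expectation. By the Dvoretzky--Kiefer--Wolfowitz inequality, the complement of $\mathcal A'$ has probability smaller than any power of $1/p$, so it can be ignored. On $\mathcal A'$, for all $t$ and $|v|\le v(B)$,
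\[
|\hat H(t,v)-H(t,v)|=O(Bp^{-1/3})\le p^{-1/4}/2 .
\]
Also $\min_{\mathcal V}H\le\min_vH+O(1/p)$, because $|D_\pm|\le1$, $D_\pm\ge-r$ and $\int_B^\infty r\,db\lesssim p^{-2}$. So on $\mathcal A'$, for $|t|\le B\hat s$, Step 3 ensures that
\begin{equation}
H(t,v_j(t))\le H(t,\hat v(t))\qquad\text{and}\qquad H(t,v_j(t))\le\min_vH(t,v)+3p^{-1/4}.
\label{eq:safe}
\end{equation}
For $|t|>B\hat s$ we have $v_j(t)=0$.

\emph{Part 2.} By (\ref{eq:dec}) and the second inequality in (\ref{eq:safe}), the regret is at most
\[
O(Bp^{-1/4})+\int_{|t|>0.9B}H(t,0)\,dt+O(B^4/p).
\]
This tends to zero for every $G$, since $\int H(t,0)\,dt=2z$.

\emph{Part 3.} Let $G\in\mathcal G_M$. We first show that $\Gamma=O(1)$. The summand in $\Gamma$ is $O(e^{-|t|})$ if $|t|\le M+1$, or if $x$ is bounded, or if $x$ and $t$ have the same sign. Up to reflection, the only remaining case is that $t<-M-1$ and $v_j(t)>v(z+1)$. For such $t$ the function $H(t,\cdot)$ is strictly increasing, so (\ref{eq:safe}) gives $\hat v(t)>v(z+1)$ on $\mathcal A'$. Moreover, every vote $V_+(t,b)=1$ is wrong, and $(t,b)$ is not a near tie. By Lemma \ref{lem:err}(a) and Markov's inequality, this case has probability at most $p^{-3/2+o(1)}$ for each $t$. It thus contributes $o(1)$ to $\Gamma$.

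For the main term of (\ref{eq:dec}), use the first inequality in (\ref{eq:safe}) and Lemma \ref{lem:vote}. The values $|t|>B\hat s$ contribute at most $\int_{|t|>0.9B}H(t,0)\,dt=o(1/p)$. For $b>B$ a vote is wrong only when $D<0$, and then $|D|\le u_0$. Such $b$ contribute at most $\int_B^\infty r\,db=o(1/p)$ on each side. By Lemma \ref{lem:err}(a), pairs that are not near ties also contribute $o(1/p)$. It therefore suffices to show that
\begin{equation}
\iint_{\text{near ties}}|D|\,\err\ dt\,db\le(\tfrac14+o(1))\,\varepsilon\log L .
\label{eq:goal}
\end{equation}
Indeed, the same bound then holds for $V_-$, and $\frac12\varepsilon\log L=(1+o(1))\Delta_p$.

Fix $b_0\ge z$ with $d(b_0)\ge4M$. At near ties with $b\le b_0$, the value $u_1$ is bounded away from zero. With $\nu=\lambda/d$, Lemma \ref{lem:err}(b) gives $|D|\,\err\lesssim|\nu|\min(1,\varepsilon^2/\nu^4)$. Change coordinates from $(t,b)$ to $(y_0,b)$, where $y_0=t+a$ ranges over a bounded set. The Jacobian is one. By (\ref{eq:lambda}), $\nu=\bar m-y_0+a$. For fixed $y_0$, the average $\bar m$ over $[y_0,y_0+d]$ is nondecreasing in $b$, so $\partial\nu/\partial b\ge r\gtrsim1$. This range therefore contributes
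\[
\lesssim\int|\nu|\min(1,\varepsilon^2/\nu^4)\,d\nu\lesssim\varepsilon .
\]

Now fix $b\in[b_0,B]$. By (\ref{eq:lambda}), $\lambda(\cdot,b)$ has a unique zero $t_b$, and the near ties form an interval of length $O(p^{-1/8})$ around it. Let $f_b=f(t_b+b)$. On this interval $|\partial_t\log u_1|\lesssim B$, so $u_1=(1+o(1))f_b$ and $D=(1+o(1))f_b\lambda$. If $b\in[b_1,b_2]$, substitute $\lambda$ for $t$ and use Lemma \ref{lem:err}(c):
\begin{equation}
\int_{\text{near ties}}|D|\,\err\,dt\le\frac{1+o(1)}{d-2M}\int_{\mathbb R}f_b|\lambda|\ \omega_p\big((1-o(1))|\lambda|\sqrt{f_b/\varepsilon}\big)\,d\lambda\le(1+o(1))\frac{\varepsilon}{2b}.
\label{eq:perb}
\end{equation}
For the other $b\in[b_0,B]$, the same calculation with Lemma \ref{lem:err}(b) gives $O(\varepsilon/b)$. Integrating over $b$ and using (\ref{eq:logs}) proves (\ref{eq:goal}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
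After mixing $G^\circ$ with a small multiple of the uniform distribution and reducing $\eta$, we may assume that $G^\circ$ dominates a positive multiple of Lebesgue measure on $[-M,M]$. Fix $\delta\in(0,1)$. In this proof
\[
N=\lfloor(1-\delta)L/\log L\rfloor,\qquad k=N+\deg Q,
\]
and $K$, $P_y$, $\kappa$, $\varepsilon$ and $b_2$ refer to this $N$.

\emph{A family of distributions.} For $1\le i\le k$, let $g_i$ be the polynomial of degree at most $2k$, restricted to $[-M,M]$, such that
\[
\int\theta^lg_i(\theta)\,d\theta=\sqrt{i!}\ 1(l=i)\qquad\text{for }0\le l\le2k .
\]
Explicitly, $g_i/\sqrt{i!}$ is the sum of the orthonormal Legendre polynomials on $[-M,M]$ of degree at most $2k$, each multiplied by its own coefficient of $\theta^i$. These polynomials and their coefficients are bounded by $e^{O(k)}$. Hence $|g_i|\le e^{O(k)}\sqrt{k!}=p^{(1-\delta)/2+o(1)}$. For $\bs\xi\in[-e^k,e^k]^k$, put
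\[
G_{\bs\xi}(d\theta)=G^\circ(d\theta)+p^{-1/2}\sum_{i=1}^k\xi_i\,g_i(\theta)\,d\theta .
\]
This is a probability distribution with $|dG_{\bs\xi}/dG^\circ-1|\le p^{-\delta/3}$, so it lies in $\mathcal U$. Its marginal density $f_{\bs\xi}$ satisfies $|f_{\bs\xi}/f^\circ-1|\le p^{-\delta/3}$, where $f^\circ=\phi*G^\circ$.

We have $\phi(x-\theta)/\phi(x)=\sum_l\theta^lh_l(x)/\sqrt{l!}$, and $|h_l(x)|\le2\cdot3^{l/2}e^{x^2/8}$ by (\ref{eq:mehler}). Bounding the terms with $l>2k$, and using $k!/(2k)!\le k^{-k}$, gives
\begin{equation}
\big|(\phi*g_i)(x)/\phi(x)-h_i(x)\big|\le e^{O(k)}k^{-k/2}e^{x^2/8}.
\label{eq:herm}
\end{equation}

Give the $\xi_i$ independent densities $e^{-k}\cos^2(\pi e^{-k}\xi_i/2)$, each of which has Fisher information $\pi^2e^{-2k}$. We will average the bound of Lemma \ref{lem:oracle} over $\bs\xi$. Fix $j$, and consider the integral over $t$ at a fixed $x=b\in[b_1,b_2]$. All estimates below are uniform in $b$, $\bs\xi$ and the procedure.

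\emph{Reduction to an estimation problem.} Let $t_b(\bs\xi)\in[-M,M]$ be the zero of $\lambda(\cdot,b)$ under $G_{\bs\xi}$. By (\ref{eq:lambda}) it is unique, it is smooth in $\bs\xi$, and it lies in the interval
\[
J=\{t:|t-t_b(\bs0)|\le p^{-\delta/4}\}.
\]
Put $y^\circ=t_b(\bs0)+b$ and $f_b=f^\circ(y^\circ)$. We claim that under $G_{\bs\xi}$, for $t\in J$,
\begin{equation}
f_{\bs\xi}(t+b)-c_t\phi(b)=-(1+o(1))\,b\,f_b\,(t-t_b(\bs\xi)).
\label{eq:lin}
\end{equation}

By (\ref{eq:lambda}), $\lambda(t,b)=-(1+o(1))b(t-t_b(\bs\xi))$ and $\bar m-t=O(p^{-\delta/4})$. The posterior variance $m'$ is bounded away from zero on bounded sets, uniformly in $\bs\xi$. Hence
\[
m(t+b)-\bar m\ge\{m(t+a+2)-m(t+a+1)\}/d\gtrsim1/b .
\]
Since $m'\le M^2$, it follows that $(\log\Lambda_t)'(x)=m(t+x)-t\gtrsim1/b$ for $|x-b|\le1/L$. On the same range, the derivative of $\log\Lambda_t(a(x))$ is $O(r(x))=o(1/b)$. Thus $\partial_x\lambda(t,x)=(1+o(1))(\log\Lambda_t)'(x)$ there.

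Because $|\lambda(t,b)|=o(1/(bL))$, the function $\lambda(t,\cdot)$ has a zero $b^*$ within $1/L$ of $b$. By strict convexity, $\{\Lambda_t<\Lambda_t(b^*)\}=(a(b^*),b^*)$, and so $c_t=\Lambda_t(b^*)$. Integrating from $b^*$ to $b$ gives $\log(\Lambda_t(b)/c_t)=(1+o(1))\lambda(t,b)$. Since $f_{\bs\xi}(t+b)=(1+o(1))f_b$, this proves (\ref{eq:lin}).

In particular, for $t\in J$ we have $\Lambda_t(b)<c_t$ exactly when $t>t_b(\bs\xi)$. Define
\[
\hat t=\max J-\int_J\chi(t,t+b)\,dt,
\]
which is a function of $\mathcal Z$ alone. Then $\hat t-t_b(\bs\xi)=\int_J\{1(t>t_b(\bs\xi))-\chi(t,t+b)\}\,dt$. So on one side of $t_b(\bs\xi)$, the two indicators differ on a set of measure at least $|\hat t-t_b(\bs\xi)|$. By (\ref{eq:lin}), the integral over $t$ in Lemma \ref{lem:oracle} at $x=b$ is at least
\begin{equation}
(1-o(1))\,\tfrac12\,b\,f_b\ \E\big(\hat t-t_b(\bs\xi)\big)^2 .
\label{eq:mse}
\end{equation}

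\emph{The van Trees inequality.} Let $\bs\beta\in\mathbb R^k$, let $\partial$ denote the derivative in $\bs\xi$ in the direction $\bs\beta$, and let $\mathcal I(\bs\xi)=(p-1)\int(\partial f_{\bs\xi})^2/f_{\bs\xi}$ be the corresponding Fisher information in $\mathcal Z$. With $\bs\xi$ now random, the van Trees inequality \citep{gl} states that
\begin{equation}
\E\big(\hat t-t_b(\bs\xi)\big)^2\ge\frac{\{\E\,\partial t_b(\bs\xi)\}^2}{\E\,\mathcal I(\bs\xi)+\pi^2e^{-2k}|\bs\beta|^2}.
\label{eq:vt}
\end{equation}
Let $P=P_{y^\circ}$. It has degree less than $k$, and $\int P\phi=1$ by Lemma \ref{lem:kernel}(a). Choose $\bs\beta$ so that $P=1+\sum_{i=1}^k\beta_ih_i$. Since $y^\circ=o(\sqrt N)$, Lemma \ref{lem:kernel} gives
\[
\kappa(y^\circ)=(1+o(1))\sqrt N/\pi,\qquad|\bs\beta|^2\le2K(y^\circ,y^\circ)\le e^k .
\]
So the second term in the denominator of (\ref{eq:vt}) is $o(1)$. By (\ref{eq:herm}),
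\begin{equation}
\partial f_{\bs\xi}(x)=p^{-1/2}\phi(x)\{P(x)+O(e^{x^2/8})\}.
\label{eq:df}
\end{equation}
The function $\log(\phi/f^\circ)$ is $M$-Lipschitz. Hence $\int e^{x^2/4}\phi^2/f^\circ=O(1)$, and Lemma \ref{lem:kernel}(b) gives $\int P^2\phi^2/f^\circ\le(1+o(1))\kappa(y^\circ)/f_b$. As $\kappa(y^\circ)/f_b\to\infty$, the denominator of (\ref{eq:vt}) is at most $(1+o(1))\kappa(y^\circ)/f_b$.

For the numerator, put $y_1=t_b(\bs\xi)+b$ and $y_0=t_b(\bs\xi)+a$. Differentiating the equation $D=0$ and using (\ref{eq:lambda}) gives
\[
\partial t_b(\bs\xi)=(1+o(1))\,\frac{(\partial f_{\bs\xi})(y_1)-r\,(\partial f_{\bs\xi})(y_0)}{b\,f_b}.
\]
For $|x-y^\circ|\le T$ we have $P(x)^2\le K(y^\circ,y^\circ)K(x,x)$. So $|P|\le p^{o(1)}$ on $[y^\circ-1,y^\circ+1]$, and by Markov's inequality for polynomials the same holds for $|P'|$. Since $|y_1-y^\circ|\le p^{-\delta/4}$ and $P(y^\circ)=K(y^\circ,y^\circ)$, we get
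\[
\phi(y_1)P(y_1)=(1+o(1))\kappa(y^\circ).
\]
Also, because $y_0$ is bounded,
\[
r\,|P(y_0)|\lesssim\sqrt N\exp\{-b^2/2+(b+M)^2/4\}=o(\sqrt N).
\]
With (\ref{eq:df}), these give $\partial t_b(\bs\xi)=(1+o(1))\kappa(y^\circ)/(\sqrt p\,b\,f_b)$.

\emph{Conclusion.} The right side of (\ref{eq:vt}) is therefore at least $(1-o(1))\varepsilon/(b^2f_b)$. So the average of (\ref{eq:mse}) over $\bs\xi$ is at least $(1-o(1))\varepsilon/(2b)$. Since $g_i(-\theta)=(-1)^ig_i(\theta)$ and each $\xi_i$ is symmetric, reflection gives the same bound at $x=-b$ for the same random family. Integrate over $b\in[b_1,b_2]$, use (\ref{eq:logs}), and average over $j$. This gives
\[
\sup_{G\in\mathcal U}\Reg(\bs C;G,\sigma)\ge(1-o(1))\,\tfrac12\,\varepsilon\log L=(\sqrt{1-\delta}-o(1))\,\Delta_p .
\]
Since $\delta$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:int}]
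The function $v_j$ is nondecreasing and, given the parameters, independent of $(X_j,S)$. So $\bar C^j$ is an interval with exact coverage.

Let $G\in\mathcal G_M$ with $M<z$. Then $d-2M\gtrsim b$ for all $b\ge z$. Hence $\lambda(\cdot,b)$ has a unique zero $t_b\in[-M,M]$ for every $b$, and the bound $O(\varepsilon/b)$ stated after (\ref{eq:perb}) holds on all of $[z,B]$. In Lemma \ref{lem:vote}, the new votes $1(t>\hat t_b^{\,+})$ cost the integral of $|D|$ over the $t$ between $t_b$ and $\hat t_b^{\,+}$. This cost is at most $2$.

Work on $\mathcal A$, and let $\mathcal E_b$ be the set of $|t|\le B\hat s$ at which the original vote $V_+(t,b)$ is wrong. On one side of $t_b$, this set has measure at least $|\hat t_b^{\,+}-t_b|$. Near ties occupy a length $O(p^{-1/8})$. So Lemma \ref{lem:err}(a) and Markov's inequality give
\begin{equation}
\Pr\{\mathcal A,\ |\hat t_b^{\,+}-t_b|>p^{-1/9}\}\le p^{-4/3}.
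\label{eq:far}
\end{equation}
When $|\hat t_b^{\,+}-t_b|\le p^{-1/9}$, by (\ref{eq:lambda}) the cost is at most
\[
(1+o(1))\,\tfrac12\,f_b\,d\,(\hat t_b^{\,+}-t_b)^2\le(1+o(1))\,f_b\,d\int_{\mathcal E_b}|t-t_b|\,dt\le(1+o(1))\frac d{d-2M}\int_{\mathcal E_b}f_b|\lambda|\,dt .
\]
The expected cost on $\mathcal A$ is therefore at most
\[
(1+o(1))\frac d{d-2M}\int_{\text{near ties}}|D|\,\err\,dt+O(p^{-4/3}).
\]
The factor $d/(d-2M)$ is bounded, and it is $1+o(1)$ for $b\ge b_1$. So the integral over $b\le B$ obeys the bound in (\ref{eq:goal}). As before, $b>B$ contributes $o(1/p)$.

It remains to bound $\Gamma$ in (\ref{eq:dec}). For $t<-B\hat s$ we have $v_j(t)\le0$. For the other $t<-M-1$, (\ref{eq:far}) and Markov's inequality show that $v_j(t)>v(z+1)$ has probability $O(p^{-4/3})$. Hence $\Gamma=O(1)$, as in the proof of Theorem \ref{thm:upper}.
\end{proof}

\end{document}
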